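\documentclass[fleqn,final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{notation}{Notation}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{propone}{Proposition 1}
\newtheorem*{proptwoa}{Proposition 2a}
\newtheorem*{proptwob}{Proposition 2b}
\newtheorem*{propthree}{Proposition 3}
\newtheorem*{propfour}{Proposition 4}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}
\title{Dvoretzky-Kiefer-Wolfowitz-Massart type inequalities of optimal order for estimators of a Kolmogorov-Smirnov distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

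\begin{abstract}
We ask how small any estimator can make the worst-case probability of missing a Kolmogorov-Smirnov distance $d(F,G)$ by more than $z/\sqrt N$, where $N$ is the effective size of one or two i.i.d.~samples.
On the line, the usual empirical distance gives order $e^{-2z^2}$, and we show that this is not optimal.
The best order that one estimator can achieve for all $z$ together is $e^{-2z^2}/\sqrt{\log z}$, with tight constant $2/\sqrt\pi$ as $N\to\infty$ and then $z\to\infty$.
If the estimator may depend on $z$, the best order is $e^{-2z^2}/\sqrt z$.
The upper bounds hold for all distributions and sample sizes, and the lower bounds match for $z$ up to order $N^{1/4}$ (less a logarithmic factor for a single estimator).
We obtain the corresponding orders in every dimension $p$, up to factors $C^p$, and show that a small error $\varepsilon$ requires $N$ of order $p/\varepsilon^2$.
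\end{abstract}
\end{frontmatter}

\section{Introduction}
Take independent i.i.d.~samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ from arbitrary distribution functions $F$ and $G$ on $\mathbb R^p$. Write $F_n$ and $G_m$ for their empirical distribution functions, and set $N:=nm/(n+m)$.
The one sample problem, in which $G$ is known, is included as $m=\infty$, with $G_\infty:=G$ and $N:=n$.
We wish to estimate the Kolmogorov-Smirnov (KS) distance $d(F,G):=\sup_x|F(x)-G(x)|$.
An inequality of Dvoretzky-Kiefer-Wolfowitz-Massart (DKWM) type for an estimator $\hat d$ is an upper bound on
\begin{align}
R(\hat d,z):=\sup_{F,G}\ \Prob\Big[\sqrt N\,\big|\hat d-d(F,G)\big|>z\Big].
\end{align}
\citet{UP24} gave such bounds for the plug-in estimator $d(F_n,G_m)$ when $p=1$, and suggested that their two sample bounds could be tightened.
Behind this lies the question of the best inequality that \emph{any} estimator can satisfy.

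The answer depends on whether $z$, or equivalently the confidence level, is chosen in advance. For fixed $p$ and $z\geq2\sqrt p$ we find the following orders of $R$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
The plug-in estimator & $z^{2p-2}e^{-2z^2}$ & Proposition 1\\
The best estimator for all $z$ together & $z^{2p-2}(\log z)^{-1/2}e^{-2z^2}$ & Proposition 2a\\
The best estimator for a given $z$ & $z^{p-3/2}e^{-2z^2}$ & Proposition 3\\
\hline
\end{tabular}
\end{center}
The upper bounds hold at all sample sizes and are attained by explicit estimators.
The lower bounds need $z$, or $z\log z$ in the second row, to be at most a small multiple of $N^{1/4}$. The competitors in the second row are all estimators for which $R$ is bounded by a given polynomial times $e^{-2z^2}$.
For $p=1$ we also find the asymptotically tight constant in that row, so that Massart's factor $2$ is replaced by $2/\sqrt{\pi\log z}$ [Proposition 2b].
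Finally, at a fixed confidence level no estimator improves on the order $\sqrt{p/N}$ of the plug-in error when $p\leq N$ [Proposition 4].

\section{Convergence of the plug-in estimator}
For $p=1$, the inequality of \citet{DKW56}, with the constant of \citet{M90}, is
\begin{align}\label{DKWM}
\Prob\big[\sqrt n\,d(F_n,F)>z\big]\leq2e^{-2z^2};
\end{align}
see \citet{R24} for a short proof. It was introduced in order to show that $F_n$ is an asymptotically minimax estimator of $F$. Our results show that this optimality does not pass to the distance.
\citet{WD12} studied the two sample version of Eq.~\eqref{DKWM} when $F=G$.
For $F\neq G$, \citet{UP24} deduced from the triangle inequality that the plug-in estimator has $R\leq2e^{-2z^2}$ with one sample. With two samples they obtained a bound of order $ze^{-2z^2}$.

In dimension $p$, \citet{AB86} showed that the worst-case tail of the Gaussian limit of $\sqrt n\,d(F_n,F)$ has order $z^{2p-2}e^{-2z^2}$.
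\citet{T94} proved finite sample bounds of this kind for Vapnik-Chervonenkis (VC) classes, with a refinement for classes having few sets of probability near $1/2$.
The one sample case of Proposition 1 should therefore be regarded as essentially known. Our upper bounds follow Talagrand's plan of splitting the class into small cells, and they use the factor $1/z$ that is missing from Hoeffding's inequality \citep{T95}.

We know of no earlier lower bounds at this precision for general estimators of a KS-distance. Other distances have been studied at the level of rates: the plug-in estimator of total variation can be improved by a logarithmic factor in the sample size \citep{VV11,JHW18}, and little can be gained for the Wasserstein distance \citep{L19}.
Since orthants in $\mathbb R^p$ shatter $p$ points, the total variation results imply that order $p/\log p$ observations are needed for a KS-distance at small fixed accuracy. Proposition 4 removes the logarithm.

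We borrow several further ideas. The distinction between estimators for one confidence level and for all levels is that of \citet{DLLO16}. Location-dependent corrections of KS-type statistics are used, for a different purpose, by \citet{DW23}. The lower bounds use mixtures of alternatives as in \citet{IS03}, and a change of measure in the spirit of \citet{BL96}. The alternatives in Proposition 4 are modelled on the two-community block model below its detection threshold \citep{MNS15}.

\section{Optimal convergence to $d(F,G)$}
The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line, and $c_0$ is a fixed, sufficiently small absolute constant. None of them depends on $p$, $n$, $m$, $F$, $G$ or $z$. We put
\begin{align*}
w:=z^2/p,\qquad L:=\log(ew),\qquad \lambda:=N/n,\qquad H:=\lambda F+(1-\lambda)G,\qquad \hat H:=\lambda F_n+(1-\lambda)G_m .
\end{align*}
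Proposition 1 is the benchmark. For $p=1$ it removes the factor $z$ from the bounds of \citet{UP24}.

\begin{propone}
For all $z\geq\sqrt p$,
\begin{align}
R\big(d(F_n,G_m),z\big)\leq C^p\,w^{p-1}e^{-2z^2}.
\end{align}
If also $z\leq c_0(pN)^{1/4}$, then $R\big(d(F_n,G_m),z\big)\geq c^p\,w^{p-1}e^{-2z^2}$.
\end{propone}

The plug-in estimator can be too large because of a fluctuation at any point $x$. It can be too small only if there is a fluctuation at one particular point, where $|F-G|$ is largest. The second error is the rarer, so there is room to shrink the estimate.
If all $z$ are to be served together, no shrinkage can be afforded where $H(x)=1/2$, since the variance may be largest there. This leads us to define, for $\kappa>0$,
\begin{align}
\tilde d_\kappa:=\sup_x\Big\{|F_n(x)-G_m(x)|-\frac{\kappa}{\sqrt N}\,\psi\big(|\hat H(x)-\tfrac12|\big)\Big\}_+,\qquad \psi(\tau):=\tau\sqrt{\log(e/\tau)} .
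\end{align}
The function $\psi$ is continuous and increasing on $[0,1]$, with $\psi(0):=0$.

\begin{proptwoa}
For all $z\geq\sqrt p$,
\begin{align}
R\big(\tilde d_{1/30},z\big)\leq C^p\,\frac{w^{p-1}}{\sqrt{\log(ew)}}\,e^{-2z^2}.
\end{align}
Conversely, let $K\geq1$, and let $\hat d$ be any estimator with $R(\hat d,x)\leq(ex^2/p)^{Kp}e^{-2x^2}$ for all $x\geq\sqrt p$. Then, with $c_K>0$ depending only on $K$,
\begin{align}\label{lower2a}
R(\hat d,z)\geq c_K^{\,p}\,\frac{w^{p-1}}{\sqrt{\log(ew)}}\,e^{-2z^2}\qquad\text{whenever } z\geq\sqrt p\text{ and }zL\leq c_0(pN)^{1/4}.
\end{align}
\end{proptwoa}

\begin{proptwob}
Let $p=1$, and fix any sequence of sample sizes with $N\to\infty$. For a sequence of estimators $\hat d$, put
\begin{align}
\mathcal K(\hat d):=\limsup_{z\to\infty}\ \limsup_{N\to\infty}\ \sqrt{\log z}\;e^{2z^2}R(\hat d,z).
\end{align}
Then $\mathcal K(\hat d)\geq2/\sqrt\pi$ for every $\hat d$, and $\mathcal K(\tilde d_\kappa)\leq\sqrt{8/\pi}\,/\kappa$ for $0<\kappa<\sqrt2$. Hence $\inf_{\hat d}\mathcal K(\hat d)=2/\sqrt\pi$.
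\end{proptwob}

When only one value of $z$ matters, a constant shift does much better.

\begin{propthree}
For $z\geq\sqrt p$, let $s:=(2p-1)\log(w)/(16z)$ and $\hat d_z:=\{d(F_n,G_m)-s/\sqrt N\}_+$. Then
\begin{align}
R(\hat d_z,z)\leq C^p\,w^{(2p-3)/4}e^{-2z^2}.
\end{align}
If also $z\leq c_0(pN)^{1/4}$, then every estimator has $R(\hat d,z)\geq c^p\,w^{(2p-3)/4}e^{-2z^2}$.
\end{propthree}

The last proposition concerns $z$ below $\sqrt p$. Let $U$ be the uniform distribution on $[0,1]^p$.

\begin{propfour}
Let $0<z\leq\sqrt{\min(p,N)}/300$. Every test of $F=G=U$ against $\sqrt N\,d(F,G)>2z$ has a worst-case error probability of at least $1/3$. In particular, $R(\hat d,z)\geq1/3$ for every estimator.
\end{propfour}

The bound in Proposition 1 is below $1/4$ once $w$ exceeds an absolute constant. So for $\varepsilon\leq1/300$, an effective sample size of order $p/\varepsilon^2$ is necessary and sufficient to estimate $d(F,G)$ within $\varepsilon$ with probability $3/4$.

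\subsection{Upper bounds}
We use four standard results. Let $\xi_1,\dots,\xi_k$ be i.i.d.~with law $Q$. Let $\cF$ be a countable class of functions with $|f|\leq1$ and $Qf^2\leq\sigma^2\leq1$, and let $S(\cF):=\sup_{f\in\cF}|\sum_{i}(f(\xi_i)-Qf)|$. Then
\begin{align}
&\log\E e^{tS(\cF)}\leq C\big[t\,\E S(\cF)+t^2k\sigma^2\big] &&\text{for }0\leq t\leq32,\label{bousquet}\\
&\E S(\cF)\leq C\big[\sigma\sqrt{k\log(2M)}+\log(2M)\big] &&\text{if $\cF$ has $M$ elements},\label{bernstein}\\
&\E S(\cF)\leq C\big[\sigma\sqrt{kv\log(e/\sigma)}+v\log(e/\sigma)\big] &&\text{for indicators of VC dimension at most }v,\ v\geq1.\label{vc}
\end{align}
Eq.~\eqref{bousquet} follows from the inequality of \citet{B02}, and Eq.~\eqref{bernstein} from Bernstein's inequality. For Eq.~\eqref{vc} see \citet{T94} or \citet[Proposition 2.1]{GG01}.
The fourth result is due to \citet{H95}: in a class of VC dimension $v$, at most $e(v+1)(2e/\delta)^v$ sets can have pairwise distances $Q(A\triangle B)>\delta$, for $0<\delta\leq1$.

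\begin{notation}
We identify distribution functions with measures. Let $\cO$ be the class of orthants $\prod_i(-\infty,x_i]$ with rational corners. By right continuity, all suprema over $x$ may be taken over $\cO$. Put
\begin{align*}
Z:=(F_n-F)-(G_m-G),\qquad \hat\tau(A):=|\hat H(A)-\tfrac12|,\qquad \varepsilon:=z/\sqrt N,\qquad \theta:=4z\sqrt N .
\end{align*}
Our estimators take values in $[0,1]$, so in this subsection we assume $0<\varepsilon\leq1$. Then $\theta/n=4\lambda\varepsilon$ and $\theta/m=4(1-\lambda)\varepsilon$ are at most $4$.
Exchanging the samples reverses the sign of $Z$ and preserves $\hat H$, so it is enough to bound upward deviations of $Z$. Terms belonging to an infinite sample are zero and are to be omitted.

For a Borel set $A$, let $P_A$ be the law of the data reweighted in proportion to $e^{\theta Z(A)}$, with expectation $\E_A$. Under $P_A$ the samples are independent and i.i.d., with laws $F^A\propto e^{(\theta/n)1_A}F$ and $G^A\propto e^{-(\theta/m)1_A}G$. Writing $a:=F^A(A)$ and $b:=G^A(A)$, we set
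\begin{align*}
h(A):=\lambda a+(1-\lambda)b,\qquad \tau(A):=|h(A)-\tfrac12|,\qquad v(A):=\lambda(a-\tfrac12)^2+(1-\lambda)(b-\tfrac12)^2\geq\tau(A)^2.
\end{align*}
\end{notation}

\begin{lemma}\label{mgf}
For every Borel set $A$, $\ \log\E e^{\theta Z(A)}\leq2z^2-z^2v(A)/42-cz^2\varepsilon^2$.
\end{lemma}
\begin{proof}
Let $\xi$ be a Bernoulli variable and $0<t\leq4$. Let $\frac12+y(u)$ be the mean of $\xi$ after reweighting by $e^{u\xi}$. The variance is then $\frac14-y(u)^2$, so
\begin{align*}
\log\E e^{t(\xi-\E\xi)}=t^2/8-I,\qquad I:=\int_0^t(t-u)\,y(u)^2\,\mathrm du .
\end{align*}
Here $y(u)=\frac12\tanh((u+u_0)/2)$ for some $u_0\in[-\infty,\infty]$. On a subset of $[0,t/2]$ of length at least $t/4$ we have $|u+u_0|\geq t/8$, and hence $|y(u)|\geq\frac12\tanh(t/16)\geq t/33$. This gives $I\geq t^4/8712$.
Next, $|y(t)|\leq|y(u)|+(t-u)/4$. Minkowski's inequality for the measure $(t-u)\,\mathrm du$ gives $t|y(t)|/\sqrt2\leq\sqrt I+t^2/8\leq12.7\sqrt I$.
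Averaging the two lower bounds, $I\geq t^2y(t)^2/660+ct^4$.

Apply this to each $1_A(X_i)$ with $t=\theta/n$, and to each $1-1_A(Y_j)$ with $t=\theta/m$. The lemma follows from $\theta^2/n=16\lambda z^2$, $\theta^2/m=16(1-\lambda)z^2$ and $\lambda^3+(1-\lambda)^3\geq1/4$.
\end{proof}

\begin{notation}
A \emph{cell} with centre $A$ and radius $\rho\leq1$ is a nonempty countable class $\cC$ of sets $B$ with $H(A\triangle B)\leq\rho$. For such a cell let $\cF:=\{1_B-1_A:B\in\cC\}$, and put
\begin{align*}
W_X:=\sup_{f\in\cF}|(F_n-F)f|,\qquad W_Y:=\sup_{f\in\cF}|(G_m-G)f|,\qquad W:=W_X+W_Y,\qquad D:=|\hat H(A)-h(A)|.
\end{align*}
Take the supremum of $(\theta/n)\,\E S(\cF)$ over $k\leq n$ and probability measures $Q\leq16e^4F$. Take also the same supremum with $(m,G)$ in place of $(n,F)$. The larger of the two is denoted $\Gamma(\cC)$.
\end{notation}

\begin{lemma}\label{cell}
There is an absolute constant $C_1$ such that, for every cell, every $\gamma\geq0$ and every real $r$,
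\begin{align}
\Prob\big[\theta Z(A)+2\theta W+\gamma D\geq4z^2+r\big]\leq\frac Cz\exp\Big\{-2z^2-r-\frac{z^2\tau(A)^2}{50}-cz^2\varepsilon^2+C_1\Omega\Big\},
\end{align}
where $\Omega:=\Gamma(\cC)+z^2\rho+\gamma^2/N$.
\end{lemma}
\begin{proof}
Let $T:=\theta Z(A)-4z^2-r$ and $V:=V_X+V_Y$, where
\begin{align*}
V_X:=2\theta W_X+\gamma\lambda|F_n(A)-a|,\qquad V_Y:=2\theta W_Y+\gamma(1-\lambda)|G_m(A)-b|.
\end{align*}
On the event in question $T\geq-V$, which implies $e^{-T}\leq e^{2V-|T|}$. Changing measure to $P_A$ and using Lemma \ref{mgf}, its probability is at most
\begin{align}\label{changed}
\exp\big\{-2z^2-r-z^2v(A)/42-cz^2\varepsilon^2\big\}\ \E_Ae^{2V-|T|}.
\end{align}
We have $F(A\triangle B)\leq\rho/\lambda$ for $B\in\cC$, and $\theta^2/(n\lambda)=16z^2$. So Eq.~\eqref{bousquet} gives
\begin{align}\label{expS}
\log\E e^{8(\theta/n)S(\cF)}\leq C\Omega\qquad\text{for all }k\leq n\text{ and }Q\leq16e^4F.
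\end{align}
Also $|\mathrm dF^A/\mathrm dF-1|\leq C\theta/n$, so $\theta|(F^A-F)f|\leq Cz^2\rho$ for $f\in\cF$. Taking $Q=F^A$ and $k=n$ in Eq.~\eqref{expS}, we find $\E_Ae^{8\theta W_X}\leq e^{C\Omega}$.
Hoeffding's lemma gives $\E_Ae^{4\gamma\lambda|F_n(A)-a|}\leq2e^{2\gamma^2/N}$. By the Cauchy-Schwarz inequality, and the same argument for the second sample,
\begin{align}\label{expV}
\E_Ae^{2V_X}\leq Ce^{C\Omega},\qquad \E_Ae^{2V_Y}\leq Ce^{C\Omega}.
\end{align}
If $v(A)>1/8$, then $e^{-z^2v(A)/42}\leq(C/z)e^{-z^2v(A)/50}$, and Eqs.~\eqref{changed} and \eqref{expV} complete the proof.

If $v(A)\leq1/8$, then $\lambda a(1-a)+(1-\lambda)b(1-b)\geq1/8$. Suppose that the first term is at least $1/16$; the other case is treated identically. Then $\lambda\geq1/4$ and $1/16\leq a\leq15/16$.
Condition on $nF_n(A)=k$, and write $u:=|k/n-a|$. The first sample now consists of two independent i.i.d.~groups, with laws $F(\cdot\,|A)$ and $F(\cdot\,|A^c)$. Both laws are at most $16F^A\leq16e^4F$.
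The conditional mean of $F_n$ has a density within $16u$ of $1$ relative to $F^A$. Applying Eq.~\eqref{expS} to each group gives
\begin{align*}
\E_A\big[e^{2V_X}\,\big|\,nF_n(A)=k\big]\leq\exp\{C\Omega+C(\theta\rho+\gamma)u\}.
\end{align*}
By Pinsker's inequality, $P_A[nF_n(A)=k]$ is at most $e^{-2nu^2}$ times the mass of the binomial $(n,k/n)$ law at $k$. That mass is at most $C/\sqrt n$ when $u\leq1/32$, while $e^{-nu^2}\leq C/\sqrt n$ when $u>1/32$. Hence $P_A[nF_n(A)=k]\leq Cn^{-1/2}e^{-nu^2}$.
Since $(\theta\rho+\gamma)^2/n\leq C\Omega$, it follows that for every $k$
\begin{align*}
\E_A\big[e^{2V_X};\,nF_n(A)=k\big]\leq Cn^{-1/2}e^{C\Omega}.
\end{align*}
With the second sample fixed, $T$ is a function of $k$ alone and moves in steps of $\theta/n\leq4$. Thus $\sum_ke^{-|T|}\leq Cn/\theta$.
Summing over $k$ and using Eq.~\eqref{expV} for $V_Y$, we get $\E_Ae^{2V-|T|}\leq Ce^{C\Omega}\sqrt n/\theta$. This is at most $Ce^{C\Omega}/z$, because $n\leq4N$.
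\end{proof}

\begin{corollary}\label{single}
For every Borel set $A$, $\ \Prob[\sqrt N|Z(A)|\geq z]\leq Cz^{-1}e^{-2z^2}$. If $z\geq1$, then also
\begin{align}
\Prob\big[\sqrt N|Z(A)|+\tfrac1{30}\psi(\hat\tau(A))\geq z\big]\leq Cz^{-1/2}e^{-2z^2}.
\end{align}
\end{corollary}
\begin{proof}
Use Lemma \ref{cell} with $\cC=\{A\}$, so that $W=\rho=\Gamma(\cC)=0$. The first bound is the case $\gamma=r=0$.
For the second, let $\ell:=\log(ez^2)\leq z^2$. Then $\psi(\hat\tau(A))\leq\sqrt\ell\,(\hat\tau(A)+z^{-2})$ and $\hat\tau(A)\leq\tau(A)+D$. After multiplying the event by $4z$, we may therefore take $\gamma=2z\sqrt\ell/15$ and $r=-\gamma\tau(A)-1$. Now
\begin{align*}
\gamma\tau(A)-z^2\tau(A)^2/50\leq2\ell/9,\qquad C_1\gamma^2/N-cz^2\varepsilon^2\leq\varepsilon^2(C\ell-cz^2)\leq C .
\end{align*}
The resulting bound is $Cz^{-1+4/9}e^{-2z^2}$.
\end{proof}

We next divide $\cO$ into the layers $\cO_l:=\{A\in\cO:\ l/w\leq h(A)-\frac12<(l+1)/w\}$, $l\in\mathbb Z$. Individual cells within a layer may be complicated, but H\"older's inequality shows that they are simple on average.

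\begin{lemma}\label{layers}
Let $w\geq1$. Each nonempty layer can be partitioned into cells of radius at most $2/w$, with centres in that layer, so that
\begin{align}
\sum_{\cC}e^{C_1\Gamma(\cC)}\leq C^p\,w^{p-1}e^{Cp\varepsilon L^2}.
\end{align}
\end{lemma}
\begin{proof}
Distances are measured by $H(A\triangle B)$. We first show that
\begin{align}\label{packing}
\text{for $0<\eta\leq1/w$, every $\eta$-separated subset of a layer has at most $C^pw^{-1}\eta^{-p}$ elements.}
\end{align}
The maps $F(A)\mapsto a$ and $G(A)\mapsto b$ have derivatives in $[e^{-4},e^4]$. So $|h(A)-h(B)|\leq e^4H(A\triangle B)$ always, and $H(B\setminus A)\leq e^4(h(B)-h(A))$ when $A\subseteq B$.

Write each orthant as $A=A'\cap A''$, where $A'$ restricts the first $p-1$ coordinates and $A''$ the last. The sets $A'$ have VC dimension $p-1$. By Haussler's bound they fall into at most $C^p\delta^{-(p-1)}$ groups of diameter at most $\delta$, for $0<\delta\leq1/w$.
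Subdivide the layer by these groups, and also by at most $2/(w\delta)$ intervals of length $\delta$ for the value of $h$.
Let $A$ and $B$ lie in the same part, with $A''\subseteq B''$, and put $E:=B'\cap A''\subseteq B$. Then $H(A\triangle E)\leq\delta$, and
\begin{align*}
H(B\setminus E)\leq e^4\big(h(B)-h(E)\big)\leq e^4(\delta+e^4\delta).
\end{align*}
So every part has diameter at most $C\delta$. Choosing $\delta=\eta/C$ proves Eq.~\eqref{packing}.

Let $J:=\lceil L\rceil$ and $\eta_j:=4^{-j}/w$ for $0\leq j\leq J$. Let $\cN_j$ be a maximal $\eta_j$-separated subset of the layer, so that $|\cN_j|\leq C^p4^{jp}w^{p-1}$.
To each $B$ in the layer assign some $B_J\in\cN_J$ within $\eta_J$ of it. Then successively assign $B_{j-1}\in\cN_{j-1}$ within $\eta_{j-1}$ of $B_j$, by a rule depending only on $B_j$.
The cells are the classes on which $B_0$ is constant, with centre $B_0$. Their radii are at most $\sum_j\eta_j\leq2/w$.
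Let $M_j(\cC)$ be the number of values taken by $B_j$ on $\cC$. Since $B_j$ determines $B_0$, we have $\sum_\cC M_j(\cC)\leq|\cN_j|$.

To bound $\Gamma(\cC)$, let $k\leq n$ and $Q\leq16e^4F\leq16e^4H/\lambda$; the second sample is treated in the same way. Decompose
\begin{align*}
1_B-1_{B_0}=(1_B-1_{B_J})+\sum_{j=1}^J(1_{B_j}-1_{B_{j-1}}).
\end{align*}
We have $(\theta/n)\sqrt{n\eta_j/\lambda}=4\cdot2^{-j}\sqrt p$, $\ \theta/n\leq4\varepsilon$ and $\log(2M_j)\leq CpL$. By Eq.~\eqref{bernstein}, the $j$th term therefore contributes at most $C2^{-j}\sqrt{p\log(2M_j)}+Cp\varepsilon L$ to $(\theta/n)\E S(\cF)$.
The first term equals $1_{B\setminus B_J}-1_{B_J\setminus B}$, and differences of two orthants have VC dimension at most $Cp$ by Sauer's lemma.
We apply Eq.~\eqref{vc} with $\sigma^2=\min(1,16e^4\eta_J/\lambda)$, for which $\log(e/\sigma)\leq CL$. As $\eta_J\leq w^{-2}$ and $L\leq w$, this term contributes at most $Cz\sqrt{p\eta_JL}+Cp\varepsilon L\leq Cp+Cp\varepsilon L$.

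Adding the contributions and using the arithmetic-geometric mean inequality on each square root,
\begin{align*}
C_1\Gamma(\cC)\leq Cp+Cp\varepsilon L^2+\sum_{j=1}^J2^{-j}\log M_j(\cC).
\end{align*}
Finally, H\"older's inequality and $\sum_jj2^{-j}\leq2$ give
\begin{align*}
\sum_\cC\prod_{j=1}^JM_j(\cC)^{2^{-j}}\leq|\cN_0|^{2^{-J}}\prod_{j=1}^J|\cN_j|^{2^{-j}}\leq C^pw^{p-1},
\end{align*}
which proves the lemma.
\end{proof}

\begin{corollary}\label{uniform}
For $w\geq1$ and $0\leq\beta\leq\sqrt L$,
\begin{align}
\Prob\Big[\theta|Z(B)|\geq4z^2+\beta\min\big\{\sqrt w\,\hat\tau(B),1\big\}\text{ for some }B\in\cO\Big]\leq\frac{C^pw^{p-1}}{1+\beta}\,e^{-2z^2}.
\end{align}
\end{corollary}
\begin{proof}
Put $\gamma:=\beta\sqrt w$, so that $\gamma\leq w\leq\theta$. Let $B$ lie in a cell of Lemma \ref{layers} with centre $A$. Then $Z(B)\leq Z(A)+W$ and $\hat\tau(B)\geq\tau(A)-D-W-2/w$.
An upward deviation at $B$ therefore implies the event of Lemma \ref{cell} with $r=\beta\min\{\sqrt w\,\tau(A),1\}-2$.
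For $i\geq0$, we have $\tau(A)\geq i/w$ on the layers $l=i$ and $l=-i-1$. Also $z^2\rho\leq2p$ and $\gamma^2/N\leq\varepsilon^2L$. Summing over cells and layers bounds the probability by
\begin{align*}
\frac{C^pw^{p-1}}z\,e^{-2z^2}\,e^{p(C\varepsilon L^2-cw\varepsilon^2)}\sum_{i\geq0}\exp\Big\{-\frac{i^2}{50w}-\beta\min\Big(\frac i{\sqrt w},1\Big)\Big\}.
\end{align*}
Here $C\varepsilon L^2-cw\varepsilon^2\leq CL^4/w\leq C$. The terms with $i\leq\sqrt w$ add up to at most $1+\sqrt w\min(1,1/\beta)$, and the others to at most $Ce^{-\beta}\sqrt w$. Since $\beta\leq\sqrt w\leq z$, the whole sum is at most $Cz/(1+\beta)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Propositions 1, 2a and 3]
As $|d(F_n,G_m)-d(F,G)|\leq\sup_{\cO}|Z|$, the upper bound in Proposition 1 is Corollary \ref{uniform} with $\beta=0$.

For Proposition 2a let $\kappa=1/30$. If $\tilde d_\kappa>d(F,G)+\varepsilon$, then $\theta|Z(B)|>4z^2+4z\kappa\psi(\hat\tau(B))$ for some $B\in\cO$.
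We have $\psi(\tau)\geq\sqrt{L/2}\,\min(\tau,w^{-1/2})$ and $z\geq\sqrt w$, so Corollary \ref{uniform} applies with $\beta=\kappa\sqrt L$.
For underestimation, take $\delta>0$ and a fixed $A\in\cO$ with $|F(A)-G(A)|>d(F,G)-\delta$. If $\tilde d_\kappa<d(F,G)-\varepsilon-\delta$, then $\sqrt N|Z(A)|+\kappa\psi(\hat\tau(A))\geq z$. Letting $\delta\downarrow0$,
\begin{align}\label{under}
\Prob\big[\tilde d_\kappa<d(F,G)-\varepsilon\big]\leq\sup_{A\in\cO}\Prob\big[\sqrt N|Z(A)|+\kappa\psi(\hat\tau(A))\geq z\big].
\end{align}
By Corollary \ref{single} this is at most $Cz^{-1/2}e^{-2z^2}\leq CL^{-1/2}e^{-2z^2}$, as required. Note that Eq.~\eqref{under} holds for every $\kappa\geq0$, where $\kappa=0$ gives the plug-in estimator.

For Proposition 3, the definition of $s$ gives
\begin{align}\label{shift}
0\leq s\leq z/20,\qquad s^2\leq p,\qquad e^{4zs}=w^{(2p-1)/4}.
\end{align}
By Proposition 1 at $z+s$, the probability that $\hat d_z>d(F,G)+\varepsilon$ is at most $C^pw^{p-1}e^{-2z^2-4zs}$.
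By Eq.~\eqref{under} with $\kappa=0$ and Corollary \ref{single}, both at $z-s$, the probability that $\hat d_z<d(F,G)-\varepsilon$ is at most $Cw^{-1/2}e^{-2z^2+4zs}$. Each is at most $C^pw^{(2p-3)/4}e^{-2z^2}$.
\end{proof}

\subsection{Lower bounds}
\begin{notation}\label{tilts}
Let $P_0$ be the law of the data when $F=G=U$. Put $\zeta_A:=\sqrt N(F_n(A)-G_m(A))$ and $\Lambda_A(t):=\log\E_0e^{4t\zeta_A}$, and let $P_{A,t}$ have density $\exp\{4t\zeta_A-\Lambda_A(t)\}$ relative to $P_0$.
This is the law of the data under an absolutely continuous pair $F,G$, with $G=U$ if $m=\infty$. Under it $\zeta_A$ has mean $\Lambda_A'(t)/4$ and variance $\Lambda_A''(t)/16$. In particular $\sqrt N\,d(F,G)\geq|\Lambda_A'(t)|/4$.

Suppose that $|U(A)-\frac12|\leq\Delta/20$, where $0<\Delta\leq1$, and that $0<x\leq\sqrt N/40$. Under $P_{A,t}$, both $F(A)$ and $G(A)$ are within $|t|/\sqrt N$ of $U(A)$. Hence
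\begin{align}\label{curvature}
4(1-\delta)\leq\Lambda_A''(t)\leq4\quad\text{for }0\leq t\leq2x,\qquad\text{where }\delta:=\Delta^2/50+32x^2/N\leq1/25 .
\end{align}
Set $x^*:=(1+2\delta)x$. By Eq.~\eqref{curvature}, $\sqrt N\,d(F,G)>x$ under $P_{A,x^*}$, and for every $y$
\begin{align}\label{ratio}
0<x^*-x\leq x\Big(\Delta^2+\frac{64x^2}N\Big),\qquad \frac{\mathrm dP_{A,x^*}}{\mathrm dP_0}\geq e^{2y^2-2(x^*-y)^2}\quad\text{on }\{\zeta_A>y\}.
\end{align}
\end{notation}

\begin{lemma}\label{null}
There is an absolute constant $c_1>0$ with the following property. Let $y\geq\sqrt p$, $\ y^4\leq c_1pN$ and $0<\Delta\leq\sqrt p/y$. Then there is a family $\mathcal A$ of $M:=\lceil\Delta(y^2/p)^p\rceil$ orthants, each with $|U(A)-\frac12|\leq\Delta/20$, such that
\begin{align}
P_0(E)\geq c^p\,M\,y^{-1}e^{-2y^2},\qquad\text{where }E:=\{\zeta_A>y\text{ for some }A\in\mathcal A\}.
\end{align}
\end{lemma}
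\begin{proof}
The hypotheses give $y^2/N\leq c_1$. Let $q:=\lceil10y^2\rceil$. For a vector $k$ of nonnegative integers with $q\leq\|k\|_1\leq q+\Delta y^2$, let $A_k$ be the orthant with corner $(2^{-k_i/q})_{i\leq p}$.
Then $\frac12-\Delta/20\leq U(A_k)\leq\frac12$. There are at least $\Delta y^2$ possible values $j$ of $\|k\|_1$, each taken by $\binom{j+p-1}{p-1}\geq(y^2/p)^{p-1}$ vectors. So we may select $M$ of these orthants.
From $U(A_k\cap A_{k'})=2^{-\|\max(k,k')\|_1/q}$ we find
\begin{align}\label{geometry}
U(A_k\triangle A_{k'})\geq c\|k-k'\|_1/y^2,\qquad U(A_k^c\cap A_{k'}^c)\geq U(A_k\cap A_{k'})\geq1/5 .
\end{align}

For one orthant $A$, use Eq.~\eqref{curvature} with $x=y$, and choose $t\in(0,2y]$ so that $\zeta_A$ has mean $y$ under $P_{A,t}$. Then $4ty-\Lambda_A(t)\leq2y^2/(1-\delta)\leq2y^2+Cp$.
The centred summands of $\zeta_A$ are bounded by $N^{-1/2}$, and its variance lies in $[0.24,0.25]$. The Berry-Esseen theorem gives $P_{A,t}[y<\zeta_A\leq y+1/y]\geq c/y-C/\sqrt N$, which is at least $c/y$ if $c_1$ is small. Changing measure back,
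\begin{align}\label{first}
P_0[\zeta_A>y]\geq c^py^{-1}e^{-2y^2}.
\end{align}

For two orthants $A=A_k$ and $B=A_{k'}$, possibly equal, let $f:=(1_A+1_B)/2$ and $\zeta:=(\zeta_A+\zeta_B)/2$. For $|u|\leq1$, Hoeffding's lemma gives
\begin{align*}
Ue^{uf}=1+(e^u-1)Uf-\tfrac12(e^{u/2}-1)^2\,U(A\triangle B)\leq\exp\big\{uUf+u^2/8-cu^2U(A\triangle B)\big\}.
\end{align*}
Take $u=4y\sqrt N/n$ for the first sample and $u=-4y\sqrt N/m$ for the second. With Eq.~\eqref{geometry}, this gives $\E_0e^{4y\zeta}\leq\exp\{2y^2-c\|k-k'\|_1\}$.
After reweighting by $e^{4y\zeta}$, the variance of $\zeta$ is at least $c$, by the second part of Eq.~\eqref{geometry}. By the Berry-Esseen theorem, each interval of length $1/y$ then has probability at most $C/y$. Summing over such intervals above $y$,
\begin{align}\label{second}
P_0[\zeta_A>y,\ \zeta_B>y]\leq P_0[\zeta>y]\leq Cy^{-1}e^{-4y^2}\,\E_0e^{4y\zeta}\leq Cy^{-1}e^{-2y^2-c\|k-k'\|_1}.
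\end{align}

Let $\nu$ count the $A\in\mathcal A$ with $\zeta_A>y$. Eq.~\eqref{second} gives $\E_0\nu^2\leq C^pMy^{-1}e^{-2y^2}$. The lemma follows from Eq.~\eqref{first} and $P_0[\nu>0]\geq(\E_0\nu)^2/\E_0\nu^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Propositions 1, 3 and 2a]
We take $c_0$ small enough that Notation \ref{tilts} and Lemma \ref{null} apply wherever they are used below. For Proposition 1, use Lemma \ref{null} with $y=z$ and $\Delta=\sqrt p/z$.

Now let $\hat d$ be any estimator, and put $S:=\{\sqrt N\hat d>z\}$, so that $P_0(S)\leq R(\hat d,z)$.

For Proposition 3, use Lemma \ref{null} with $y=z+s$ and $\Delta=\sqrt p/y$. Then $w^{p-1/2}\leq M\leq C^pw^{p-1/2}$. Let $t:=(2z)^*$, and let $\bar P$ be the average of $P_{A,t}$ over $A\in\mathcal A$.
Under each of these laws $\sqrt N\,d(F,G)>2z$, so $\bar P(S^c)\leq R(\hat d,z)$.
Eq.~\eqref{ratio} gives $0<t-2z\leq Cp/z$, whence $2y^2-2(t-y)^2\geq8zs-Cp$. By Eq.~\eqref{shift}, on the event $E$ we therefore have $\mathrm d\bar P/\mathrm dP_0\geq M^{-1}e^{8zs-Cp}\geq c^p$. It follows that
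\begin{align*}
2R(\hat d,z)\geq P_0(S)+\bar P(S^c)\geq c^pP_0(E)\geq c^pw^{p-1}e^{-2(z+s)^2}\geq c^pw^{(2p-3)/4}e^{-2z^2}.
\end{align*}

For Proposition 2a, let $B\geq514$ be a constant, depending only on $K$, to be chosen. If $w\leq B$, then Eq.~\eqref{lower2a} follows from the bound just proved. So suppose $w>B$, and put
\begin{align*}
x:=zL,\qquad y:=z+Bp/z\leq2z,\qquad \Delta:=\frac{\sqrt p}{y\sqrt L},\qquad t:=(z+x)^* .
\end{align*}
Take $\mathcal A$ and $E$ from Lemma \ref{null}. Both $x\Delta^2$ and $x^3/N$ are at most $p/z$, so Eq.~\eqref{ratio} gives $t-z-x\leq514p/z$. Hence $0\leq t-y\leq x-(B-514)p/z$, and
\begin{align*}
2(t-y)^2\leq2x(t-y)\leq2x^2-2(B-514)pL .
\end{align*}
Under $P_{A,t}$, the event $S^c$ entails an error greater than $x/\sqrt N$. By hypothesis its probability is at most $(ewL^2)^{Kp}e^{-2x^2}\leq e^{3KpL-2x^2}$. Using Eq.~\eqref{ratio} and summing over $\mathcal A$,
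\begin{align*}
P_0(E\cap S^c)\leq Me^{-2y^2}\exp\{-(2B-1028-3K)pL\}.
\end{align*}
Lemma \ref{null} gives $P_0(E)\geq2Me^{-2y^2}e^{-CpL}$, so a large enough $B$ ensures $P_0(E\cap S^c)\leq P_0(E)/2$. Then
\begin{align*}
R(\hat d,z)\geq P_0(S)\geq P_0(E)/2\geq c^pw^{p-1}L^{-1/2}e^{-2y^2}.
\end{align*}
Since $2y^2\leq2z^2+6Bp$, this is Eq.~\eqref{lower2a}.
\end{proof}

\begin{proof}[Proof of Proposition 4]
By symmetry assume $n\leq m$, so that $n\leq2N$. We keep $G=U$, and construct a random $F$ with $\sqrt N\,d(F,U)>2z$ whose averaged likelihood ratio has second moment at most $\sqrt2$ under $P_0$.
The total variation distance between $P_0$ and the mixture is then at most $\frac12(\sqrt2-1)^{1/2}<1/3$. So the two error probabilities of any test add up to more than $2/3$. The claim for estimators follows by considering the test $\{\sqrt N\hat d>z\}$.

For $p\leq3$, let $F$ have density $1+(3n)^{-1/2}\,\mathrm{sign}(\frac12-x_1)$ on the cube. Then $\sqrt N\,d(F,U)\geq1/\sqrt{24}>2z$, and the second moment is at most $e^{1/3}<\sqrt2$.

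For $p\geq4$ let $r:=\lfloor p/2\rfloor\geq2p/5$. Group the first $2r$ coordinates into pairs $(2i-1,2i)$, and call one of them \emph{high} if it exceeds $1-1/(2r)$.
For $i<j$, let $E_{ij}$ be the set on which exactly two of these coordinates are high, one in pair $i$ and one in pair $j$. The sets $E_{ij}$ are disjoint, and
\begin{align*}
U(E_{ij})=4q,\qquad q:=(2r)^{-2}\big(1-1/(2r)\big)^{2r-2}\in\big[1/(4er^2),\,1/(4r^2)\big].
\end{align*}
Let $g_i:=1\{2i-1\text{ is high}\}-1\{2i\text{ is high}\}$. For $\sigma$ uniform on $\{-1,1\}^r$, let $F$ have density $1+\delta\phi_\sigma$ on the cube, where
\begin{align*}
\phi_\sigma:=\sum_{i<j}\sigma_i\sigma_j\,g_ig_j1_{E_{ij}},\qquad \delta:=\min\big\{1,\sqrt{r/(2n)}\big\}.
\end{align*}
This is a density, as $|\phi_\sigma|\leq1$ and $U\phi_\sigma=0$.
Consider the orthant on which coordinate $2i$ is not high whenever $\sigma_i=1$, and coordinate $2i-1$ is not high whenever $\sigma_i=-1$. It meets each $E_{ij}$ in a set of measure $q$ on which $\phi_\sigma=1$. Hence $d(F,U)\geq\delta\binom r2q\geq\delta/(16e)$, and $\sqrt N\,d(F,U)\geq\sqrt{\min(p,N)}/140>2z$.

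Let $\sigma'$ be an independent copy of $\sigma$, and $T:=\sum_i\sigma_i\sigma_i'$. Then $U(\phi_\sigma\phi_{\sigma'})=2q(T^2-r)\leq T^2/(2r^2)$. As $T$ is a sum of $r$ independent random signs, the second moment is
\begin{align*}
\E\big[1+\delta^2U(\phi_\sigma\phi_{\sigma'})\big]^n\leq\E\exp\Big\{\frac{n\delta^2T^2}{2r^2}\Big\}\leq\Big(1-\frac{n\delta^2}r\Big)^{-1/2}\leq\sqrt2,
\end{align*}
as required.
\end{proof}

\subsection{The tight constant on the line}
Let $\BB$ be a standard Brownian bridge on $[0,1]$.

\begin{lemma}\label{bridge}
If $z\to\infty$ and $b\to\infty$ with $b=o(z)$, then
\begin{align}\label{vee}
\Prob\big[|\BB(t)|>z+b|t-\tfrac12|\text{ for some }t\big]\sim\sqrt{8/\pi}\ b^{-1}e^{-2z^2},
\end{align}
and $\Prob[\sup|\BB|>z+b/z]$ is of smaller order.
\end{lemma}
\begin{proof}
The variable $\BB(\frac12)$ has density $\sqrt{2/\pi}\,e^{-2x^2}$. Given $\BB(\frac12)=z-u$ with $u>0$, the two halves of $\BB$ are independent bridges, and each crosses the upper boundary with probability $e^{-(4z+2b)u}$. Adding the event $\BB(\frac12)>z$, the upper boundary is crossed with probability
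\begin{align*}
\sqrt{2/\pi}\,e^{-2z^2}\int_0^\infty e^{-2u^2}\Big[2e^{-2bu}+e^{-4zu}\big(1-e^{-4bu}\big)\Big]\mathrm du\sim\sqrt{2/\pi}\ b^{-1}e^{-2z^2}.
\end{align*}
The same holds for the lower boundary. By Kolmogorov's formula, both are crossed with probability at most $2e^{-8z^2}$. This proves Eq.~\eqref{vee}. The last probability in the lemma is at most $2e^{-2z^2-4b}$.
\end{proof}

\begin{proof}[Proof of Proposition 2b]
Write $R_\infty(\hat d,z):=\limsup_{N\to\infty}R(\hat d,z)$.

\emph{Upper bound.} Generate the samples from uniform variables by the quantile transform. By Donsker's theorem, the two uniform empirical processes may be coupled to independent bridges $\BB_1,\BB_2$ with errors tending to zero in probability. Uniformly in $F$, $G$ and $x$, we may then replace $\hat H$ by $H$ and $\sqrt NZ$ by
\begin{align*}
\xi:=\sqrt\lambda\,\BB_1(F)-\sqrt{1-\lambda}\,\BB_2(G),
\end{align*}
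up to errors $o_P(1)$. Put $y:=z-z^{-2}$, so that $e^{-2y^2}\sim e^{-2z^2}$, and $\tau_x:=|H(x)-\frac12|$. Using Eq.~\eqref{under},
\begin{align}\label{limitsplit}
R_\infty(\tilde d_\kappa,z)\leq\sup\Prob\big[|\xi(x)|>y+\kappa\psi(\tau_x)\text{ for some }x\big]+\sup\Prob\big[|\xi(x)|>y-\kappa\psi(\tau_x)\big].
\end{align}
Both suprema are over $F$, $G$ and $\lambda$, and the second is also over $x$.

Let $g$ be an independent standard normal variable. Comparing covariances shows that $\xi+g\sqrt{\lambda(1-\lambda)}\,(F-G)$ has the law of $\BB(H)$. By the inequality of \citet{A55}, adding an independent term to a centred Gaussian vector cannot increase the probability of a symmetric convex set. So Eq.~\eqref{limitsplit} remains true with $\BB(H)$ in place of $\xi$.

Let $b:=\kappa\sqrt{\log(ey)}$. As $\kappa\psi(\tau)\geq b\min(\tau,1/y)$, Lemma \ref{bridge} bounds the first term by $(1+o(1))\sqrt{8/\pi}\,b^{-1}e^{-2y^2}$.
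The second term is at most
\begin{align*}
\frac Cy\sup_{0\leq\tau<1/2}\exp\Big\{-\frac{2(y-\kappa\psi(\tau))^2}{1-4\tau^2}\Big\}.
\end{align*}
For $\tau\leq1/y$, the exponent is at most $-2y^2+4b$. For $\tau>1/y$, the Cauchy-Schwarz inequality gives
\begin{align*}
y^2\leq\frac{(y-\kappa\psi(\tau))^2}{1-4\tau^2}+\frac{\kappa^2\psi(\tau)^2}{4\tau^2},
\end{align*}
so the exponent is at most $-2y^2+b^2/2$. The second term is thus $O(y^{\kappa^2/2-1}e^{-2y^2})$, which is negligible for $\kappa<\sqrt2$. Hence $\mathcal K(\tilde d_\kappa)\leq\sqrt{8/\pi}\,/\kappa$.

\emph{Lower bound.} We may assume $\mathcal K(\hat d)<\infty$, so that $R_\infty(\hat d,x)\leq e^{-2x^2}$ for all large $x$. Fix $\kappa>\sqrt2$, and for large $z$ put
\begin{align*}
b:=\kappa\sqrt{\log z},\qquad y:=z+\frac1{z\sqrt{\log z}},\qquad \eta:=\frac1{(z\log z)^2}.
\end{align*}
Let $\mathcal T$ consist of the points $\frac12+(j+\frac12)\eta$, $j\in\mathbb Z$, that lie within $2/z$ of $\frac12$. There are $O(z\log^2z)$ of them. Write $\zeta_t$ for $\zeta_{(-\infty,t]}$, and let
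\begin{align*}
E:=\big\{|\zeta_t|>z+b|t-\tfrac12|\text{ for some }t\in\mathcal T\big\}.
\end{align*}
As $N\to\infty$, $P_0(E)$ tends to the corresponding probability for $\BB$, which we now bound below.

Let $T$ be the first $t$ within $1/z$ of $\frac12$ at which $|\BB(t)|\geq y+b|t-\frac12|$. By Lemma \ref{bridge}, and since $e^{-2y^2}\sim e^{-2z^2}$, such a time exists with probability $(1+o(1))\sqrt{8/\pi}\,b^{-1}e^{-2z^2}$.
Let $T'$ be the next point of $\mathcal T$. Given the path up to $T$, the variable $\BB(T')$ is normal with variance at most $\eta$ and mean $\BB(T)(1-T')/(1-T)$. This mean has modulus at least $y+b|T'-\frac12|-O(z\eta)$. Both $z\eta$ and $\sqrt\eta$ are $o(y-z)$, so
\begin{align}\label{gridcross}
\lim_{N\to\infty}P_0(E)\geq(1-o(1))\sqrt{8/\pi}\ b^{-1}e^{-2z^2}.
\end{align}

It remains to show that $\sqrt N\hat d>z$ on nearly all of $E$. Fix $z$ and $t\in\mathcal T$, and put
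\begin{align*}
\tau:=|t-\tfrac12|>0,\qquad v:=\tfrac14-\tau^2,\qquad u:=z+b\tau,\qquad x:=b/(4\tau)\geq bz/8 .
\end{align*}
For $A=(-\infty,t]$, the function $\Lambda_A''$ of Notation \ref{tilts} tends to $16v$ locally uniformly as $N\to\infty$. Choose the reweighting parameter so that the mean of $\zeta_t$ exceeds $z+x$ and tends to $z+x$.
On $\{\zeta_t>u\}$, the log likelihood ratio of this law relative to $P_0$ is at least
\begin{align*}
\frac{u^2-(z+x-u)^2}{2v}-o(1)\geq2z^2-2x^2+\frac{b^2}2-o(1),
\end{align*}
where we used $z+x-u=4vx$. Under the reweighted law, $\sqrt N\hat d\leq z$ entails an error greater than $x/\sqrt N$. Therefore
\begin{align*}
\limsup_{N\to\infty}P_0\big[\zeta_t>u,\ \sqrt N\hat d\leq z\big]\leq e^{-2z^2+2x^2-b^2/2}R_\infty(\hat d,x)\leq z^{-\kappa^2/2}e^{-2z^2}.
\end{align*}
The same holds for $-\zeta_t$, using a negative parameter. The sum over $\mathcal T$ is $O(z^{1-\kappa^2/2}\log^2z)\,e^{-2z^2}$, which is negligible beside Eq.~\eqref{gridcross} because $\kappa>\sqrt2$.
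So $R_\infty(\hat d,z)\geq(1-o(1))\sqrt{8/\pi}\,b^{-1}e^{-2z^2}$, and $\mathcal K(\hat d)\geq\sqrt{8/\pi}\,/\kappa$. Letting $\kappa\downarrow\sqrt2$ completes the proof.
\end{proof}

\section{Conclusion}
Massart's inequality is sharp for the empirical KS-distance, but at high confidence levels and large sample sizes it does not describe how well $d(F,G)$ can be estimated.
On the line, and within the ranges of $z$ stated above, a single estimator can gain a factor of order $\sqrt{\log z}$ and no more, while an estimator designed for one level can gain a factor of order $\sqrt z$ and no more.
In dimension $p$, fixing the level roughly halves the power of $z$, although the sample size required at a fixed level remains linear in $p$.
Each of our lower bounds for general estimators compares $F=G$ with nearby alternatives. Up to the constants involved, estimating an arbitrary KS-distance at a given level is therefore no harder than testing whether it is zero.

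Three matters remain open. We have not evaluated the absolute constants in Propositions 1, 2a and 3, so these do not yet replace the explicit bounds of Section 2 in numerical work. We do not know the tight constant in Proposition 3, even for $p=1$. Finally, our lower bounds do not cover $z$ beyond order $(pN)^{1/4}$, where the fourth-order term in Lemma \ref{mgf} is no longer absorbed by a factor $C^p$.

\end{document}
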